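# Twice the Rank Suffices: Low-Rank Plus Diagonal Approximation with Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much extra rank a polynomial-time algorithm needs to approximate a symmetric matrix by a diagonal matrix plus a low-rank matrix. This is the least-squares problem behind factor analysis, without sign constraints. For every $r\ge 2k$, we find a fit of rank $r$ whose squared error is within a factor $(1+\epsilon)\,r/(r-k)$ of the best fit of rank $k$, up to an exponentially small additive term. No incoherence or identifiability condition is needed, and the diagonal may be replaced by blocks of any size. If an exact diagonal plus rank-$k$ decomposition exists, we find an exact one of rank at most $2k$. Conversely, reaching rank $ck$ with any multiplicative error is as hard as approximating Vertex Cover within $c$. The threshold is therefore $2$ under the Unique Games Conjecture. Our exact algorithm adapts the cross-proxy idea of Oberst et al. (2021) to a setting where the two proxies are not given and need not exist.

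## 1 Introduction

Many datasets consist of noisy measurements of a few hidden variables. If the noise is independent across measurements, the covariance is a diagonal matrix plus a low-rank matrix. If the noise is only independent across views, the diagonal becomes block diagonal. The same structure is used to compress kernel and weight matrices.

Fitting this structure is difficult. Kelner et al. (2024) describe its efficient computation as a well-studied open problem, even when the covariance is known exactly. Existing guarantees assume incoherence (Saunderson et al., 2012; Zhang et al., 2022), take time exponential in the rank, or incur an error proportional to the norm of the input (Musco et al., 2021). Musco et al. let the output rank exceed the target rank $k$, and raise the question of how small it can be in polynomial time. We answer this question for relative error and symmetric inputs.

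**Conceptual example**: Let $x_i=f_ih+\epsilon_i$, with one hidden variable $h$ of unit variance, and let $A$ be the covariance of $x$. The entry $A_{11}$ mixes signal and noise. Using $x_2$ and $x_3$ as two proxies of $h$ separates them, since $f_1^2=A_{12}A_{31}/A_{32}$.

Now let $x$ follow a Gaussian graphical model whose graph has a vertex cover of size $k$. The other variables are independent given the cover, so this is a model with $k$ factors. Here there need not be two separate proxies for the factors, and finding the factors amounts to finding the cover.

**Paying for the second proxy**: Two proxies for $k$ hidden variables occupy $2k$ coordinates. Each coordinate whose noise cannot be resolved should cost about one extra unit of rank. This suggests that $2k$ is the right budget, and we prove it.

- *Exact decomposition*: In Section 3, we give a 2-approximation for the minimum rank attainable by changing the diagonal.
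- *Relative error*: In Section 4, we obtain rank $2k$ and error at most $\sqrt2+\epsilon$ times the optimum, for arbitrary symmetric inputs and arbitrary blocks. This is our main result.
- *Matching hardness*: In Section 5, we show that improving the constant $2$ would improve it for Vertex Cover. This holds even for well-conditioned factor models, and for learning from samples.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. A symmetric matrix splits into positive semidefinite (PSD) parts as $M=M_+-M_-$. The imaginary unit is $\mathrm i$, and $\operatorname{Re},\operatorname{Im}$ act entrywise. Constants in $O(\cdot)$ are absolute.

Theorem 1 and the reduction in Theorem 3 use rational arithmetic. In Theorem 2 we count real operations, including elementary functions and eigendecompositions, and do not track bit precision. Proofs appear in the supplement.

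### 2.2 The approximation problem

Fix a partition of $\{1,\dots,d\}$ into blocks. Let $\mathcal D$ be the space of real symmetric block-diagonal matrices, and let $\operatorname{bd}(\cdot)$ set all entries outside the blocks to zero. In the *diagonal case*, every block is a singleton.

**Definition 1.** For a real symmetric $d\times d$ matrix $A$ and $k\ge1$,
$$\mathrm{OPT}_k:=\inf\{\|A-D-L\|_F:\ D\in\mathcal D,\ L=L^\top,\ \operatorname{rank}L\le k\}.$$

As in Musco et al. (2021), neither $D$ nor $L$ is required to be PSD.

### 2.3 Cross-proxy identification

Oberst et al. (2021) need the variance of a residual $R$ that is explained by a hidden variable. One noisy proxy underestimates it by an unknown amount. Two proxies $W,W'$ with independent noise identify it as $\mathbb E[RW^\top]\,\mathbb E[W'W^\top]^{-1}\,\mathbb E[W'R]$, because the proxy noise does not enter these cross-moments.

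In the diagonal case, let $A=D+L$ with $\operatorname{rank}L=k$. Let $W,W'$ be disjoint sets of $k$ coordinates that omit $i$. If $A_{W'W}$ is invertible, the same identity reads
$$L_{ii}=A_{iW}A_{W'W}^{-1}A_{W'i}.\tag{1}$$
Such a pair may not exist, and when it does, (1) can amplify errors arbitrarily. Both of our algorithms can be read as working with all candidate pairs at once.

## 3 Exact decomposition at twice the rank

Consider the diagonal case. For $s\in\mathbb R^d$, define
$$C(s):=\operatorname{diag}(s)A-A\operatorname{diag}(s).$$
For $s\in\{0,1\}^d$, this matrix consists of the cross-moments between two disjoint sets of coordinates. A generic $s$ combines all such splits. The diagonal of $A$ never enters $C(s)$.

**Theorem 1.** *Let $A$ be rational and symmetric, and draw $s$ uniformly from $\{1,\dots,40d^2\}^d$. For each $i$, set $\hat D_{ii}:=(Ay)_i/y_i$ if some $y\in\ker C(s)$ has $y_i\neq0$, and set $\hat D_{ii}:=0$ otherwise. With probability at least $9/10$,*
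$$\operatorname{rank}(A-\hat D)\le\operatorname{rank}C(s)\le2\min_{D\text{ diagonal}}\operatorname{rank}(A-D).$$

This construction uses exact kernels, so it does not apply to a sample covariance or a misspecified model. We treat those next.

## 4 Relative error at twice the rank

**Theorem 2.** *There is a randomized algorithm that takes a symmetric $A$, any partition, integers $k\ge1$ and $r\ge2k$, and parameters $\epsilon\in(0,1]$ and $0<\zeta<\|A\|_F$. It returns $\hat D\in\mathcal D$ and a symmetric $\hat L$ of rank at most $r$ such that, with probability at least $9/10$,*
$$\|A-\hat D-\hat L\|_F^2\le\max\Big\{(1+\epsilon)\frac{r}{r-k}\,\mathrm{OPT}_k^2,\ \zeta^2\Big\}.$$
*Its expected running time is polynomial in $d$, $1/\epsilon$ and $\log(\|A\|_F/\zeta)$.*

We may assume $r<d$. Throughout, we fix $\alpha:=\epsilon^2/64$ and $\gamma:=\alpha/(6d^2)$.

### 4.1 Proxies that are disjoint on average

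**Definition 2 (Cross-proxy potential).** A *state* is a triple $(X,Y,\eta)$ with $X,Y\in\mathcal D$ and $Y\succeq\eta I\succ0$. Writing $B:=Y^{-1/2}(A-X)Y^{-1/2}$, its potential is
$$\Phi:=\log\det\big(Y+(A-X)Y^{-1}(A-X)\big)=\log\det Y+\log\det(I+B^2).$$
We also define
$$\Lambda:=\operatorname{bd}\big((I-B^2)(I+B^2)^{-1}\big),\qquad K:=\operatorname{bd}\big(2B(I+B^2)^{-1}\big),\qquad\Gamma:=I-\eta Y^{-1},$$
and the *stationarity gap* $g:=\max\{\|K\|_F^2,\ \|\Lambda_-\|_F^2,\ \operatorname{tr}\Lambda\Gamma\}$.

Here $X$ is a guess for $D$, $Y$ measures its uncertainty, and $\eta$ is the finest scale we try to resolve. To see the connection with proxies, apply the Cauchy–Binet formula in the diagonal case:
$$e^{\Phi}=\sum_{|W|=|W'|}\det\big((A-X)_{W'W}\big)^2\prod_iY_{ii}^{\,1-\mathbf 1[i\in W]-\mathbf 1[i\in W']}.$$
The normalized summands define a random pair of proxies. Disjoint pairs contribute the cross-moment matrices inverted in (1), whatever the value of $X$. Differentiating in $\log Y_{ii}$ gives
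$$\Lambda_{ii}=1-\Pr(i\in W)-\Pr(i\in W').$$
Thus $\Lambda\succeq0$ says that the two proxies are disjoint on average. The next result bounds the optimum from below. At a stationary state, its left side is the expected total size of the two proxies.

**Proposition 1.** *Every state satisfies*
$$d-\operatorname{tr}\Lambda_+\le2k+2\,\mathrm{OPT}_k^2/\eta^2+2\sqrt{dg}.$$

### 4.2 From a state to a decomposition

Given a state, define a complex matrix and a threshold by
$$Z:=X+\mathrm i\big(Y-(1-\gamma)\eta I\big),\qquad\tau:=\eta\sqrt{k/(r-k)}.\tag{2}$$
For $D\in\mathcal D$, let $N(D)$ count the eigenvalues of $A-D$ outside $[-\tau,\tau]$, and let $R(D)$ be the sum of squares of the others. Truncating $A-D$ gives a fit of rank $N(D)$ with squared error $R(D)$.

Let $\bar N(Z)$ and $\bar R(Z)$ be the expectations of these quantities when $D=\operatorname{Re}Z+t\operatorname{Im}Z$ and $t$ is a standard Cauchy scalar.

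**Proposition 2.** *If $g\le\gamma^4$, then*
$$k\big(\bar N(Z)-r\big)+\frac{(r-k)\bar R(Z)-r\,\mathrm{OPT}_k^2}{\eta^2}\le\alpha.$$

Hence the expected error is as small as required once the expected rank slightly exceeds $r$. We reach such a state by lowering $\eta$ gradually while staying nearly stationary.

**Proposition 3.** *In polynomial time, one can compute a state with $g\le\gamma^4$ and $\bar N(Z)\le r+2\alpha$, such that either $\bar N(Z)\ge r+\alpha$ or $\eta\le\zeta/\sqrt d$.*

It remains to turn a bound on the expected rank into a bound on the rank. Both $\bar N$ and $\bar R$ are harmonic along complex lines. A random walk can therefore move $Z$ toward the real matrices, keeping $\bar N$ almost fixed and $\bar R$ fixed in expectation. When only one coordinate remains uncertain, eigenvalue interlacing pins down the rank.

**Proposition 4.** *Given the state of Proposition 3, one can sample $D\in\mathcal D$ in expected polynomial time so that $\mathbb E R(D)=\bar R(Z)$ and $\Pr(N(D)>r)\le2\sqrt\alpha$.*

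## 5 Hardness below twice the rank

Call $A$ a *$k$-factor covariance* if $A=D+FF^\top$, with $D\succeq0$ diagonal and $F\in\mathbb R^{d\times k}$.

**Theorem 3.** *Fix $c\ge1$. Suppose a randomized polynomial-time algorithm is given $k$ and a rational $k$-factor covariance $A$ with $\frac23I\preceq A\preceq2I$. Suppose that with probability at least $2/3$ it returns a diagonal $\hat D$ and a matrix $\hat L$ with*
$$\operatorname{rank}\hat L\le ck,\qquad\|A-\hat D-\hat L\|_F\le1.$$
*Then, for every $\delta>0$, the size of a minimum vertex cover can be approximated within $c+\delta$ in randomized polynomial time.*

These inputs have $\mathrm{OPT}_k=0$, so the theorem covers every multiplicative error guarantee.

Approximating Vertex Cover within any constant below $\sqrt2$ is NP-hard (Khot et al., 2018). Under the Unique Games Conjecture, the same holds for any constant below $2$ (Khot & Regev, 2008). A recent preprint (OpenAI, 2026) announces the latter result without the conjecture. Given either the conjecture or that result, no $c<2$ is achievable unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

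The same threshold governs the size of an efficiently learnable model.

**Corollary 1.** *Let $\Sigma$ be a $k$-factor covariance with condition number at most $\kappa$. From $O(\kappa^2d^2/\epsilon^2)$ samples of $\mathcal N(0,\Sigma)$, one can find in polynomial time, with probability at least $2/3$, a Gaussian within total variation $\epsilon$ whose covariance is diagonal plus rank $2k$. A polynomial-time learner achieving rank $ck$, even for $\kappa=3$ and $\epsilon=1/300$, yields the conclusion of Theorem 3.*

## 6 Discussion and related work

The closest work is that of Musco et al. (2021). For diagonal and block-diagonal patterns, they obtain rank $O(k/\epsilon)$ and squared error $\mathrm{OPT}_k^2+\epsilon\|A\|_F^2$, with a much faster algorithm than ours. Their relative-error algorithms take time exponential in $k$. Tunçel et al. (2023) prove that the PSD versions are NP-hard when the rank may not increase, and solvable in polynomial time for constant rank.

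Identity (1) has a long history in factor analysis (Spearman, 1904; Albert, 1944; Anderson & Rubin, 1956), where suitable proxies are assumed to exist. For exact decomposition, a maximal invertible off-diagonal submatrix gives rank $3k$ (cf. Karam, 2022). Kogan (2021) approximates the minimum rank within $2$ over the two-element field. The matrix $C(s)$ is a displacement in the spirit of Kailath et al. (1979).

Several of our tools come from elsewhere. The potential is a Kempf–Ness function, as used in Forster and operator scaling (Hardt & Moitra, 2013; Garg et al., 2016). Averaging resolvents over Cauchy variables is due to Lloyd (1969). Sweeping a multiplier to meet a budget follows Jain & Vazirani (2001). The rounding is a complex-analytic analogue of pipage and random-walk rounding (Ageev & Sviridenko, 2004; Lovett & Meka, 2015).

Three limitations remain. We do not know whether the error factor $\sqrt2$ at rank $2k$ is optimal. Our fits need not have PSD components. Finally, for a nonsymmetric $A$, applying Theorem 2 to $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ gives rank $4k$, which need not be tight.

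# Supplementary Materials

Section A collects auxiliary results. Section B proves the results of the main text in order.

## A Auxiliary results

We use the following standard facts.

- **(F1)** If $M$ is complex symmetric and $\operatorname{Im}M\preceq-yI\prec0$, then $\|M^{-1}\|\le1/y$.
- **(F2)** The matrix logarithm is monotone, and $V^\top(\log P)V\preceq\log(V^\top PV)$ for $P\succ0$ and $V^\top V=I$ (Bhatia, 1997, Chapter V).
- **(F3)** Let $u$ be harmonic on the unit disc, with values in $[0,d]$, and let $|w|\le1/2$. Then $|u(w)-u(0)|\le4d|w|$. If $\nabla u(0)=0$, then $|u(w)-u(0)|\le4d|w|^2$. Both hold because the Fourier coefficients of $u$ have modulus at most $d$.

The matrices $\Lambda,K,\Gamma$ have norm at most one, so $0\le g\le d$. By Cauchy–Schwarz,
$$\|K\|_*\le\sqrt{dg},\qquad\operatorname{tr}\Lambda_-\le\sqrt{dg},\qquad\operatorname{tr}\Lambda_+\Gamma\le g+\sqrt{dg}\le2\sqrt{dg}.\tag{3}$$

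**Lemma A.1 (Cauchy averaging).** *Let $Z$ be complex symmetric with $\operatorname{Im}Z\succ0$. Let $M_t:=A-\operatorname{Re}Z-t\operatorname{Im}Z$, with $t$ standard Cauchy.*

1. *For $\operatorname{Im}w>0$, we have $\mathbb E(M_t-wI)^{-1}=(A-Z-wI)^{-1}$.*
2. *The expected eigenvalue counting measure of $M_t$ has density $\pi^{-1}\operatorname{Im}\operatorname{tr}(A-Z-\lambda I)^{-1}$, which is at most $d/\lambda_{\min}(\operatorname{Im}Z)$.*
3. *For bounded Borel $\phi$, the function $f_\phi(Z):=\mathbb E\operatorname{tr}\phi(M_t)$ is harmonic along every complex line in its domain.*

*Proof.* By (F1), the map $t\mapsto(M_t-wI)^{-1}$ is bounded and analytic on the closed upper half-plane. By the Poisson formula, its Cauchy mean is its value at $t=\mathrm i$. This proves part 1. Taking traces gives the Stieltjes transform of the expected counting measure, so Stieltjes inversion and (F1) give part 2. Finally, $f_\phi$ is the imaginary part of
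$$\frac1\pi\int\phi(\lambda)\Big[\operatorname{tr}(A-Z-\lambda I)^{-1}+\frac{d\cdot\lambda}{1+\lambda^2}\Big]\,\mathrm d\lambda .$$
The bracket decays like $\lambda^{-2}$, locally uniformly in $Z$, so the integral is holomorphic in $Z$. ∎

A *descent step of length $\sigma$* replaces $(X,Y)$ by
$$\big(X+\sigma Y^{1/2}PY^{1/2},\ Y+\sigma Y^{1/2}QY^{1/2}\big).$$
Here $(P,Q)$ is $(K,0)$, $(0,\Lambda_-)$ or $(0,-\Gamma)$, according to which of the three terms attains the maximum defining $g$.

**Lemma A.2 (Descent).** *For $0\le\sigma\le1/2$, a descent step yields a state with the same $\eta$, and lowers $\Phi$ by at least $\sigma g-6d\sigma^2$.*

*Proof.* Only the third choice decreases $Y$, and it gives $Y-\sigma(Y-\eta I)\succeq\eta I$. The new potential is
$$\log\det Y+2\log\big|\det\big(B-\mathrm iI-\sigma(P+\mathrm iQ)\big)\big|-\log\det(I+\sigma Q).$$
Its derivative at $\sigma=0$ is $-\operatorname{tr}KP+\operatorname{tr}\Lambda Q=-g$. We have $\|P+\mathrm iQ\|\le1$, and both matrices depending on $\sigma$ have inverses of norm at most $2$. The second derivative is therefore at most $8d+4d$. ∎

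**Lemma A.3 (Stationary states are nearly optimal).** *Let $\ell\ge1$ and $\eta\ge\eta_1>0$. Suppose the states $(X,Y,\eta)$ and $(X',Y',\eta)$ have potentials $\Phi,\Phi'\le d\log\eta_1+\ell$, and the first has gap $g$. Then $\|Y\|\le\eta_1e^\ell$ and $\Phi'\ge\Phi-O(\ell\sqrt{dg})$.*

*Proof.* All eigenvalues of $Y+(A-X)Y^{-1}(A-X)$ are at least $\eta_1$, and their product is at most $\eta_1^de^\ell$. So each is at most $\eta_1e^\ell$. Hence $\|Y\|,\|A-X\|\le\eta_1e^\ell$, and likewise for $X',Y'$.

Put $\tilde X:=Y^{-1/2}(X'-X)Y^{-1/2}$, $\tilde Y:=Y^{-1/2}Y'Y^{-1/2}$, and
$$\mathcal P:=\begin{pmatrix}\tilde Y^{-1}&-\tilde Y^{-1}\tilde X\\-\tilde X\tilde Y^{-1}&\tilde Y+\tilde X\tilde Y^{-1}\tilde X\end{pmatrix}\succ0,\qquad V:=\begin{pmatrix}B\\I\end{pmatrix}(I+B^2)^{-1/2}.$$
Multiplying out shows that $\mathcal P^{-1}=\Omega^\top\mathcal P\Omega$ for $\Omega=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. Thus $H:=\log\mathcal P$ satisfies $\Omega^\top H\Omega=-H$, and $\|H\|=\log\|\mathcal P\|=O(\ell)$. Since $H$ is also a polynomial in $\mathcal P$,
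$$H=\begin{pmatrix}H_1&H_2\\H_2&-H_1\end{pmatrix}\quad\text{with }H_1,H_2\in\mathcal D.$$
By (F2),
$$\Phi'-\Phi=\log\det(V^\top\mathcal PV)\ge\operatorname{tr}V^\top HV=-\operatorname{tr}\Lambda_+H_1+\operatorname{tr}\Lambda_-H_1+\operatorname{tr}KH_2 .$$
Using (F2) again, together with $Y'\succeq\eta I$,
$$H_1\preceq\log\tilde Y^{-1}\preceq\log(Y/\eta)\preceq(1+\ell)\Gamma .$$
The last step uses $\log y\le(1+\log y)(1-1/y)$ for $y\ge1$. Now (3) bounds each of the three terms from below by $-O(\ell\sqrt{dg})$. ∎

## B Proofs of main results

### B.1 Section 3

*Proof of Theorem 1.* If $A=D+L$ with $D$ diagonal, then $C(s)=\operatorname{diag}(s)L-L\operatorname{diag}(s)$. This proves the second inequality.

For the first, write $\mathcal K:=\ker C(s)$ and define
$$T:=\{i:x_i=0\ \ \forall x\in\mathcal K\},\qquad T_0:=\{i\in T:(Ax)_i=0\ \ \forall x\in\mathcal K\},\qquad S:=T^c.$$
These sets are determined by the ranks of $2d+1$ matrices: $C(s)$ itself, and $C(s)$ with one of the rows $e_i^\top$ or $e_i^\top A$ appended. They are therefore the same for all $s$ at which these ranks are maximal.

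Call such an $s$ *generic* if the rank of $C(s)_{SS}$ is also maximal. By the Schwartz–Zippel lemma, our $s$ fails to be generic with probability at most $(2d+2)d/(40d^2)\le1/10$. Near a generic $s$ all these ranks are constant, so kernel vectors extend to smooth functions of $s$.

Let $\mathcal K':=\{x:x_T=0,\ C_{SS}x_S=0\}\supseteq\mathcal K$, and take $x,y\in\mathcal K'$ and $i\in S$. Differentiate $C(s)_{SS}\,x_S(s)=0$ in $s_i$ and multiply by $y_S^\top$. Since $C_{SS}$ is skew-symmetric, $y_S^\top C_{SS}=0$, and we obtain
$$y_i(Ax)_i=(Ay)_ix_i .$$
Taking the $y$ that defines $\hat D_{ii}$ shows that $(A-\hat D)x$ vanishes on $S$ for every $x\in\mathcal K'$.

For $j\in T\setminus T_0$, choose $x\in\mathcal K$ with $(Ax)_j=1$. Extend it smoothly within $\ker C(s)$, and let $u^{j}:=\partial x/\partial s_j$. Since $T$ and $T_0$ are locally constant, $u^j$ vanishes on $T$ and $Au^j$ vanishes on $T_0$. Differentiating $C(s)x(s)=0$ gives $Cu^j=-e_j$. So the vectors $u^j$ lie in $\mathcal K'$ and are independent modulo $\mathcal K$.

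The span of $\mathcal K$ and the $u^j$ has dimension $\dim\mathcal K+|T\setminus T_0|$. The matrix $A-\hat D$ maps it into the vectors supported on $T\setminus T_0$. Hence $\dim\ker(A-\hat D)\ge\dim\mathcal K$. ∎

### B.2 Section 4

*Proof of Proposition 1.* Write $A=D+L+E$ with $D\in\mathcal D$ and $\operatorname{rank}L\le k$, and put $\Delta:=Y^{-1/2}(D-X)Y^{-1/2}$. The Cayley transforms
$$U:=(B+\mathrm iI)(B-\mathrm iI)^{-1},\qquad V:=(\Delta+\mathrm iI)(\Delta-\mathrm iI)^{-1}$$
are unitary. Moreover, $V$ is block diagonal and $\operatorname{bd}(U)=-\Lambda+\mathrm iK$. The resolvent identity gives
$$U-V=-2\mathrm i\,(B-\mathrm iI)^{-1}Y^{-1/2}(L+E)Y^{-1/2}(\Delta-\mathrm iI)^{-1}.$$
So $U-V$ is within Frobenius distance $2\|E\|_F/\eta$ of a matrix of rank at most $k$. Its top $k$ singular values are at most $2$, and the Eckart–Young theorem bounds the rest. Thus
$$\|U-V\|_F^2\le4k+4\|E\|_F^2/\eta^2 .$$
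On the other hand, by (3),
$$\|U-V\|_F^2=2d-2\operatorname{Re}\operatorname{tr}\big(V^*\operatorname{bd}(U)\big)\ge2d-2\|\operatorname{bd}(U)\|_*\ge2d-2\operatorname{tr}\Lambda_+-4\sqrt{dg}.$$
Combine the two bounds and take the infimum over $D$ and $L$. ∎

*Proof of Proposition 2.* By rescaling, assume $\eta=1$. Let $\psi(\lambda):=\min\{1/2,\ \lambda^2/(1+\lambda^2)\}$. Since $r\ge2k$, we have $\tau\le1$. Hence $\psi(\lambda)\ge k/r$ for $|\lambda|>\tau$, and $\psi(\lambda)\ge\lambda^2(r-k)/r$ for $|\lambda|\le\tau$. With $M_t$ as in Lemma A.1,
$$k\bar N+(r-k)\bar R\le r\,\mathbb E\operatorname{tr}\psi(M_t).\tag{4}$$

Let $J\in\mathcal D$ be the spectral projection of $Y$ onto $[1,1+\gamma]$. Using one bound on $\psi$ against $I-J$ and the other against $J$,
$$\operatorname{tr}\psi(M_t)\le\tfrac12\operatorname{tr}(I-J)+\operatorname{tr}J-\operatorname{tr}J(I+M_t^2)^{-1}.$$
By Lemma A.1, $\mathbb E(I+M_t^2)^{-1}=\operatorname{Im}\big(A-X-\mathrm i(Y+\gamma I)\big)^{-1}$. By (F1) and the resolvent identity, this is within $\gamma$, in operator norm, of
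$$\operatorname{Im}(A-X-\mathrm iY)^{-1}=Y^{-1/2}(I+B^2)^{-1}Y^{-1/2}.$$
Since $Y^{-1/2}JY^{-1/2}\succeq(1-\gamma)J$, it follows that
$$\mathbb E\operatorname{tr}J(I+M_t^2)^{-1}\ge\operatorname{tr}J(I+B^2)^{-1}-2d\gamma=\tfrac12\operatorname{tr}J(I+\Lambda)-2d\gamma .$$
Therefore $\mathbb E\operatorname{tr}\psi(M_t)\le\frac12(d-\operatorname{tr}J\Lambda)+2d\gamma$.

Next, $I-J\preceq(2/\gamma)\Gamma$, so (3) gives $\operatorname{tr}J\Lambda\ge\operatorname{tr}\Lambda_+-5\sqrt{dg}/\gamma$. Proposition 1 and $g\le\gamma^4$ now yield
$$\mathbb E\operatorname{tr}\psi(M_t)\le k+\mathrm{OPT}_k^2+6d\gamma .$$
Substitute this into (4) and use $6rd\gamma\le\alpha$. ∎

*Proof of Proposition 3.* For a small absolute constant $c_0$, set
$$\eta_0:=\frac{\|A\|_F}{\sqrt\gamma},\quad\eta_1:=\frac{\zeta}{2\sqrt d},\quad\ell:=d\log\frac{2\eta_0}{\eta_1},\quad\xi:=\frac{c_0\gamma^{16}}{\ell^2d^3},\quad\sigma:=\frac{\xi}{12d}.$$
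Start from $(0,\eta_0I,\eta_0)$ and repeat the following move:

- If $g>\xi$, take a descent step of length $\sigma$.
- Otherwise, multiply $\eta$ by $1-\sigma$.

Call the first state with $g\le\xi$, and every later state, *monitored*. Stop at the first monitored state with $\bar N\ge r+\alpha$ or $\eta\le\zeta/\sqrt d$. By Lemma A.1, $\bar N$ is an explicit sum of arctangents in the eigenvalues of $A-Z$.

**Running time.** We always have $\eta\ge\eta_1$. The potential starts at or below $d\log(2\eta_0)=d\log\eta_1+\ell$, never increases, and is at least $d\log\eta_1$. By Lemma A.2, each descent step lowers it by at least $\sigma\xi/2$. So there are at most $2\ell/(\sigma\xi)$ descent steps, and at most $\ell/\sigma$ other moves.

**Monitored states have $g\le\gamma^4$.** This is clear for the first one. Immediately after $\eta$ is reduced, the gap is at most $\xi+d\sigma\le2\xi$. By Lemma A.3, no state with this $\eta$ has potential lower by more than $O(\ell\sqrt{d\xi})$.

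Consider any state visited with this $\eta$, and let $g$ be its gap. A further descent step of length $g/(12d)$ would lower its potential by at least $g^2/(24d)$. Hence $g^2=O(\ell d^{3/2}\sqrt\xi)$, which is at most $\gamma^8$ for small $c_0$.

**Each move changes $\bar N$ by at most $\alpha$.** By (2), $\operatorname{Im}Z\succeq\gamma Y$. A move adds $\sigma Y^{1/2}EY^{1/2}$ to $Z$, for some complex symmetric $E$ with $\|E\|\le1$. For fixed $\tau$, the function $w\mapsto\bar N(Z+wY^{1/2}EY^{1/2})$ is harmonic on $|w|<\gamma$. By (F3), the change is $O(d\sigma/\gamma)$.

A move may also shift $\tau$ by at most $\sigma\eta$. By the density bound in Lemma A.1, this contributes another $O(d\sigma/\gamma)$. The total is at most $\alpha$.

**Conclusion.** At the first monitored state, $\mathrm{OPT}_k^2/\eta^2\le\gamma$, so Proposition 2 gives $\bar N\le r+2\alpha$. If we stop at a later state, its predecessor had $\bar N<r+\alpha$, so again $\bar N\le r+2\alpha$. ∎

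*Proof of Proposition 4.* Keep $\tau$ fixed, and denote the initial matrix by $Z_0$. After an orthogonal change of basis within each block, $\operatorname{Im}Z_0=\operatorname{diag}(y)$. By Lemma A.3, $\gamma\eta\le y_i\le\eta e^\ell$. For a small absolute constant $c_1$, set
$$\beta:=\frac{c_1\alpha}{d^2},\quad y_*:=\beta^2\gamma\eta,\quad m:=4d\Big(\ell+\log\frac{2}{\beta^2\gamma}\Big),\quad s:=\frac{\alpha}{4d\sqrt m}.$$

**The walk.** By Lemma A.1, $\bar N(Z)=d-\pi^{-1}\operatorname{Im}h(Z)$, where
$$h(Z):=\int_{-\tau}^{\tau}\operatorname{tr}(A-Z-\lambda I)^{-1}\mathrm d\lambda,\qquad\frac{\partial h}{\partial Z_{ii}}=\big[(A-Z-\tau I)^{-1}-(A-Z+\tau I)^{-1}\big]_{ii}.$$
Let $y$ denote the current diagonal of $\operatorname{Im}Z$. While two coordinates satisfy $y_i,y_j>y_*$, do the following.

1. Choose a unit vector $(v_i,v_j)\in\mathbb C^2$ such that $h$ has zero derivative along $E:=v_iy_ie_ie_i^\top+v_jy_je_je_j^\top$. This is one homogeneous linear equation in two unknowns.
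2. Replace $Z$ by $Z+s\omega E$, with $\omega$ uniform on the unit circle.

Let $Z_1$ be the final matrix. Return $D:=\operatorname{Re}Z_1+t\operatorname{Im}Z_1$, with $t$ standard Cauchy.

**Its length.** A step multiplies $y_i$ by $1+s\operatorname{Im}(\omega v_i)$. By symmetry in $\omega$, the expected logarithm of this factor is at most $-s^2|v_i|^2/4$. So $\sum_i\log y_i$ has drift at most $-s^2/4$ per step. Every $y_i$ stays above $y_*/2$, so optional stopping bounds the expected number of steps by $m/s^2$.

**What it preserves.** We have $\operatorname{Im}(Z+wE)\succ0$ for $|w|<1$. By Lemma A.1 and the mean value property, $f_\phi(Z)$ is a bounded martingale for every bounded $\phi$. Consequently,
$$\mathbb E\operatorname{tr}\phi(A-D)=f_\phi(Z_0).\tag{5}$$
In particular, $\mathbb ER(D)=\bar R(Z_0)$. By (F3) and the choice of $E$, the increments of $\bar N$ are at most $4ds^2$ in absolute value. Hence
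$$\mathbb E\big(\bar N(Z_1)-\bar N(Z_0)\big)^2\le16d^2s^2m=\alpha^2,\qquad\text{so}\qquad\mathbb E\big(\bar N(Z_1)-r\big)_+\le3\alpha .$$

**The rank.** Let $D':=\operatorname{Re}Z_1+t'\operatorname{Im}Z_1$ for an independent Cauchy variable $t'$. With probability $1-O(\beta)$, we have $|t-t'|\le1/\beta$. In that case $D-D'$ is a matrix of rank at most one plus a matrix of norm at most $\beta\gamma\eta$.

By (5) and the density bound, with probability $1-O(d\beta)$ no eigenvalue of $A-D$ lies within $\beta\gamma\eta$ of $\pm\tau$. When both events hold, Weyl's inequalities give $N(D')\ge N(D)-1$.

Define $a:=\Pr(N(D)>r\mid Z_1)$ and $b:=\Pr(N(D)<r\mid Z_1)$. We have shown that
$$\mathbb E[ab]=\Pr\big(N(D)>r>N(D')\big)=O(d\beta).$$
Since $N$ is an integer, $\bar N(Z_1)-r\ge a-db$. Multiplying by $a$ gives $a^2\le(\bar N(Z_1)-r)_++d\,ab$. Thus $\mathbb Ea^2\le3\alpha+O(d^2\beta)\le4\alpha$, and $\Pr(N(D)>r)=\mathbb Ea\le2\sqrt\alpha$. ∎

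*Proof of Theorem 2.* Compute the state of Proposition 3 and sample $D$ as in Proposition 4.

If $\eta\le\zeta/\sqrt d$, then $R(D)\le d\tau^2\le\zeta^2$ always. Otherwise $\bar N\ge r+\alpha$, and Proposition 2 gives $\mathbb ER(D)\le\frac r{r-k}\mathrm{OPT}_k^2$. By Markov's inequality, $R(D)$ then meets the claimed bound with probability at least $\epsilon/2$.

In both cases $N(D)>r$ has probability at most $\epsilon/4$. So, with probability at least $\epsilon/4$, the best rank-$r$ approximation of $A-D$ meets the bound. Repeat the sampling $O(1/\epsilon)$ times and keep the best fit. ∎

### B.3 Section 5

*Proof of Theorem 3.* Take a graph with $q$ vertices and minimum vertex cover size $\nu\ge1$. By taking disjoint copies, we may assume that $q$ and $\nu$ exceed any given constant.

Replace each vertex by $m:=q^4$ copies and each edge by a complete bipartite graph. Let $p:=qm$. Let $M$ be the symmetric $p\times p$ matrix with independent random signs on the resulting edges and zeros elsewhere. Define
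$$\Sigma:=\big(I+M/(2p)\big)^{-1},\qquad\mu:=1/(33p^4).$$
Then $\frac23I\preceq\Sigma\preceq2I$.

**A cover gives a factor model.** Let $S$ consist of the copies of the vertices outside a minimum cover. Then $(\Sigma^{-1})_{SS}=I$. By the block inverse formula, $\Sigma-\operatorname{diag}(\mathbf 1_S)$ is PSD of rank $\nu m$.

**No diagonal does much better.** We claim that, with probability $1-o(1)$, for every diagonal $D$ the matrix $\Sigma-D$ has at least $(\nu-1)m$ singular values above $\mu$.

Call $M$ *bad* if this fails. Then, for some $D$, we have $\|(\Sigma-D)x\|\le\mu\|x\|$ on a subspace of dimension $j>(q-\nu+1)m$. Let $\mathcal Y$ be its image under $\Sigma$. For $y\in\mathcal Y$ and every $i$,
$$\big|(1-D_{ii})y_i-D_{ii}(My)_i/(2p)\big|\le\tfrac32\mu\|y\|.$$
The two coefficients form a vector of length at least $1/(4p)$. So the point $(y_i,(My)_i)\in\mathbb R^2$ is within $6p\mu\|y\|$ of a line through the origin that does not depend on $y$. Round the angle of this line to a multiple of $\mu$. The point has length at most $2p\|y\|$, so it is within $8p\mu\|y\|$ of the rounded line.

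Choose a set $J$ of $j$ rows maximizing the absolute determinant in a basis matrix of $\mathcal Y$. By Cramer's rule, $\mathcal Y$ has a basis $(y^a)_{a\in J}$ with $y^a_J=e_a$ and all entries in $[-1,1]$. Assign to each bad $M$ a *signature*, consisting of $J$ and the $p$ rounded lines. There are $2^{O(p\log p)}$ signatures.

Suppose two bad matrices $M,M'$ share a signature and agree outside $J\times J$. For $a,b\in J$, let $y$ be the $a$-th basis vector for $M$, and $y'$ the $b$-th for $M'$. Then
$$(M-M')_{ba}=y'^\top(M-M')y=\sum_i\big[y_i'(My)_i-y_i(M'y')_i\big].$$
Each summand is the determinant of two vectors of length at most $2p^{3/2}$, both within $8p^{3/2}\mu$ of a common line through the origin. The sum is therefore at most $32p^4\mu<1$ in absolute value. It is an integer, so $M=M'$.

Each signature thus has probability at most $2^{-e(J)}$, where $e(J)$ counts the edges inside $J$. Since $|J|>(q-\nu)m+m$, more than $q-\nu$ vertices have over $m/q$ copies in $J$. Two of them are adjacent, so $e(J)\ge q^6$. As $p\log p=O(q^5\log q)$, a union bound proves the claim.

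**The reduction.** Let $A$ be the direct sum of $n:=\mu^{-2}$ copies of $\Sigma$. It is an $nm\nu$-factor covariance.

If $\|A-\hat D-\hat L\|_F\le1$, then $A-\hat D$ has at most $\operatorname{rank}\hat L+n$ singular values above $\mu$. Applying the claim to each copy gives $\operatorname{rank}\hat L\ge nm(\nu-2)$.

Run the assumed algorithm, with its time bound enforced, for $k=nm,2nm,\dots,qnm$, repeating each run a constant number of times. Let $r_*$ be the smallest rank among outputs with error at most one. With probability at least $2/3$,
$$\nu\le\frac{r_*}{nm}+2\le c\nu+2\le(c+\delta)\nu .\qquad∎$$

*Proof of Corollary 1.* For positive definite covariances, put $\Delta:=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F$. The total variation distance between the centered Gaussians lies between $\frac1{100}\min\{1,\Delta\}$ and $\frac32\Delta$ (Devroye et al., 2018).

Let $\lambda:=\lambda_{\min}(\Sigma)$, and let $A$ be the sample covariance of $n$ points. Then $\mathbb E\|A-\Sigma\|_F^2\le2\kappa^2d^2\lambda^2/n$. With the stated sample size, $\mathrm{OPT}_k\le\|A-\Sigma\|_F\le\epsilon\lambda/10$ with probability at least $9/10$.

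Apply Theorem 2 with $r=2k$, accuracy parameter $1$ and $\zeta=\epsilon\lambda_{\min}(A)/10$. The output $\hat\Sigma:=\hat D+\hat L$ satisfies $\|\hat\Sigma-\Sigma\|_F\le0.3\,\epsilon\lambda$. So it is positive definite, and $\Delta\le0.3\,\epsilon$.

Conversely, given an input $A$ as in Theorem 3, run the learner on simulated samples from $\mathcal N(0,A)$. Total variation at most $1/300$ implies $\Delta\le1/3$, and hence $\|\hat\Sigma-A\|_F\le2/3$. ∎
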